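# Richness and Default Reasoning: A Short Completeness Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedman and Halpern showed that the KLM properties are complete for entailment from finite sets of defaults, with respect to a class of qualitative plausibility structures, exactly when the class is *rich*. We give a short, self-contained proof of this theorem. Their argument passes through the completeness theorem for preferential structures and a reduction to linear orders. Ours uses neither. It takes a longest list of atoms that respects the premises and avoids the antecedent of the desired conclusion. The atoms left off this list determine a derivation of the conclusion, with a single application of cautious monotonicity.

**Keywords:** Default Reasoning, Plausibility Measures, System **P**, Completeness.

## 1. Introduction

Much of what we know admits exceptions. Birds fly, although penguins do not. Statements of this kind, called *defaults*, have been interpreted using preference orders, extreme probabilities, possibility measures, and rankings. All of these interpretations lead to the same inference rules, the *KLM properties* of Kraus, Lehmann, and Magidor [1990].

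Friedman and Halpern [2001] explained this agreement by treating each interpretation as a class of *qualitative plausibility structures*. Their main theorem says that the KLM properties are complete for such a class, with finitely many premises, if and only if the class is *rich*. Roughly, a class is rich if it can rank finitely many exclusive, consistent alternatives in any prescribed order.

Their proof transfers completeness from one particular semantics. Given an underivable default, it obtains a preferential countermodel from the completeness theorem for preferential structures [Kraus et al. 1990; Lehmann and Magidor 1992]. It makes that countermodel finite and linear by a lemma of Friedman and Halpern [1994], and then copies it into the rich class. Most of the work is thus in the two imported results.

We show that both can be replaced by one extremal choice. To derive a default $\phi\to\psi$, we list atomic possibilities, most plausible first, as the premises permit, and we put off $\phi$ for as long as we can. Any atom that could come next must then satisfy $\phi$. If the premises entail $\phi\to\psi$, it must also satisfy $\psi$. The KLM properties prove that the atoms not yet listed are, by default, among those that could come next, and cautious monotonicity finishes the derivation. The proof assumes nothing beyond propositional logic.

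Section 2 recalls the definitions. Section 3 introduces lists and states two elementary lemmas, which are verified in the appendix. Section 4 proves the theorem. In Section 5 we compare the proof with earlier ones, including the direct method of Adams [1975], and identify what we have borrowed. Section 6 concludes.

## 2. Plausibility Measures and Defaults: A Review

We work in the setting of Friedman and Halpern [2001]. Fix a language $\mathcal L$ closed under the propositional connectives, with a consequence relation $\vdash_{\mathcal L}$ whose theorems include all instances of tautologies and are closed under modus ponens. We write $\Rightarrow$ for material implication and say that $\alpha$ *implies* $\beta$ if $\vdash_{\mathcal L}\alpha\Rightarrow\beta$. A formula is *consistent* if it does not imply $\mathit{false}$. Formulas are *mutually exclusive* if the conjunction of any two of them is inconsistent.

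A *default* is an expression $\alpha\to\beta$ with $\alpha,\beta\in\mathcal L$. The KLM properties form the following system, called **P**.

- **LLE.** If $\alpha$ and $\alpha'$ imply each other, from $\alpha\to\beta$ infer $\alpha'\to\beta$.
- **RW.** If $\beta$ implies $\beta'$, from $\alpha\to\beta$ infer $\alpha\to\beta'$.
- **REF.** $\alpha\to\alpha$.
- **AND.** From $\alpha\to\beta$ and $\alpha\to\gamma$ infer $\alpha\to\beta\wedge\gamma$.
- **OR.** From $\alpha\to\gamma$ and $\beta\to\gamma$ infer $\alpha\vee\beta\to\gamma$.
- **CM** (cautious monotonicity). From $\alpha\to\beta$ and $\alpha\to\gamma$ infer $\alpha\wedge\beta\to\gamma$.

We write $\Delta\vdash_{\mathbf P}\phi\to\psi$ if $\phi\to\psi$ has a finite derivation from the set of defaults $\Delta$.

A *plausibility structure* is a triple $PL=(W,\mathrm{Pl},\pi)$. Here $\pi$ gives each world in $W$ a truth assignment that respects the connectives and makes the theorems of $\mathcal L$ true. Let $[\![\alpha]\!]$ be the set of worlds where $\alpha$ is true. The *plausibility measure* $\mathrm{Pl}$ maps these sets into a partial order with least element $\bot=\mathrm{Pl}(\emptyset)$ and greatest element $\top=\mathrm{Pl}(W)$, subject to:

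- **A1.** $A\subseteq B$ implies $\mathrm{Pl}(A)\le\mathrm{Pl}(B)$.

The structure is *qualitative* if two more conditions hold.

- **A2.** For pairwise disjoint $A,B,C$, if $\mathrm{Pl}(A\cup B)>\mathrm{Pl}(C)$ and $\mathrm{Pl}(A\cup C)>\mathrm{Pl}(B)$, then $\mathrm{Pl}(A)>\mathrm{Pl}(B\cup C)$.
- **A3.** $\mathrm{Pl}(A)=\mathrm{Pl}(B)=\bot$ implies $\mathrm{Pl}(A\cup B)=\bot$.

We need only the following consequence, which holds because A1 turns its hypotheses into those of A2.

- **U.** For pairwise disjoint $A,B,C$, if $\mathrm{Pl}(A)>\mathrm{Pl}(B)$ and $\mathrm{Pl}(A)>\mathrm{Pl}(C)$, then $\mathrm{Pl}(A)>\mathrm{Pl}(B\cup C)$.

We abbreviate $\mathrm{Pl}([\![\alpha]\!])$ to $\mathrm{Pl}(\alpha)$. The structure *satisfies* $\alpha\to\beta$ if
$$\mathrm{Pl}(\alpha)=\bot\qquad\text{or}\qquad \mathrm{Pl}(\alpha\wedge\beta)>\mathrm{Pl}(\alpha\wedge\neg\beta).$$
In particular, it satisfies $\alpha\to\mathit{false}$ exactly when $\mathrm{Pl}(\alpha)=\bot$. For a class $\mathcal S$ of structures, $\Delta\models_{\mathcal S}\phi\to\psi$ means that every member of $\mathcal S$ satisfying all of $\Delta$ satisfies $\phi\to\psi$.

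**Definition 2.1.** A class $\mathcal S$ is *rich* if, whenever $n>1$ and $\phi_1,\dots,\phi_n$ are mutually exclusive formulas with $\phi_1,\dots,\phi_{n-1}$ consistent, some structure in $\mathcal S$ has
$$\mathrm{Pl}(\phi_1)>\mathrm{Pl}(\phi_2)>\cdots>\mathrm{Pl}(\phi_n)=\bot .$$

Friedman and Halpern leave the consistency of $\phi_1,\dots,\phi_{n-1}$ implicit. They use it when they check that the standard classes are rich, and without it no class would be rich, since an inconsistent formula always has plausibility $\bot$. The last formula $\phi_n$ may be inconsistent.

## 3. Default Reasoning Using Lists

Let $F$ be a finite set of formulas. A formula is *over $F$* if it is a Boolean combination of members of $F$. A default is over $F$ if both of its sides are. An *atom* is a consistent conjunction that contains each member of $F$ once, either plain or negated, in a fixed order.

There are finitely many atoms, and they are mutually exclusive. By disjunctive normal form, each formula over $F$ is equivalent to the disjunction of the atoms that imply it. We therefore treat such a formula as a set of atoms, writing $a\in\alpha$ when the atom $a$ implies $\alpha$. The connectives become the usual set operations, and $\alpha\subseteq\beta$ holds exactly when $\alpha$ implies $\beta$.

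**Definition 3.1.** A *list* is a sequence $s=(a_1,\dots,a_k)$ of distinct atoms, possibly empty. Its *remainder* is $\neg(a_1\vee\dots\vee a_k)$, the set of atoms that are not entries of $s$. The list *accepts* a default $\alpha\to\beta$ over $F$ if its first entry in $\alpha$, when there is one, is in $\beta$. It accepts a set of defaults if it accepts each member.

A list is just a finite, linearly ordered preferential model. We need two facts about lists, both of which follow by looking at the first entry in an antecedent.

**Lemma 3.2.** *If all defaults in a derivation in* **P** *are over $F$, then every list that accepts its premises accepts its conclusion.*

*Proof.* See Appendix A.1. ∎

**Lemma 3.3.** *Let $\mathcal S$ be a rich class of qualitative plausibility structures, and let $s$ be a nonempty list. Some $PL\in\mathcal S$ satisfies exactly those defaults over $F$ that $s$ accepts.*

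*Proof.* See Appendix A.1. ∎

## 4. Default Entailment in Rich Classes

We can now prove the main theorem of Friedman and Halpern [2001] (Theorem 5.8 in the 1998 arXiv version).

**Theorem 4.1.** *A class $\mathcal S$ of qualitative plausibility structures is rich if and only if, for every finite $\Delta$ and every default $\phi\to\psi$,*
$$\Delta\models_{\mathcal S}\phi\to\psi\quad\text{implies}\quad\Delta\vdash_{\mathbf P}\phi\to\psi .$$

*Proof.* For the "if" direction, take $\phi_1,\dots,\phi_n$ as in Definition 2.1, and put
$$\Delta=\{\phi_i\vee\phi_{i+1}\to\phi_i : 1\le i\le n-2\}\cup\{\phi_n\to\mathit{false}\}.$$
Suppose that $\phi_{n-1}\to\mathit{false}$ had a derivation from $\Delta$. Let $F$ consist of the $\phi_i$ and the antecedents and consequents in that derivation, and choose an atom $a_i\in\phi_i$ for each $i<n$. The list $(a_1,\dots,a_{n-1})$ accepts $\Delta$ but not $\phi_{n-1}\to\mathit{false}$, contrary to Lemma 3.2.

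By the assumed completeness, some structure in $\mathcal S$ therefore satisfies $\Delta$ but not $\phi_{n-1}\to\mathit{false}$. In it, $\mathrm{Pl}(\phi_{n-1})>\bot=\mathrm{Pl}(\phi_n)$. If $1\le i\le n-2$ and $\mathrm{Pl}(\phi_{i+1})>\bot$, then $\mathrm{Pl}(\phi_i\vee\phi_{i+1})>\bot$ by A1, so the default $\phi_i\vee\phi_{i+1}\to\phi_i$ gives $\mathrm{Pl}(\phi_i)>\mathrm{Pl}(\phi_{i+1})$. Downward induction on $i$ yields the chain that richness requires.

For the "only if" direction, suppose that $\mathcal S$ is rich, $\Delta$ is finite, and $\Delta\models_{\mathcal S}\phi\to\psi$. Let $F$ consist of $\phi$, $\psi$, and the antecedents and consequents in $\Delta$.

*Let $s$ be a longest list that accepts $\Delta$ and has no entry in $\phi$.* It exists because the empty list qualifies and there are only finitely many lists. Let $\rho$ be its remainder, so that $\phi\subseteq\rho$, and put
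$$\mu\;=\;\rho\;\wedge\bigwedge_{\substack{\alpha\to\beta\,\in\,\Delta\\ \alpha\subseteq\rho}}(\alpha\Rightarrow\beta).$$

We claim that $\mu\subseteq\phi\wedge\psi$. Let $a\in\mu$. Since $a\in\rho$, appending $a$ to $s$ gives a list $sa$. This list accepts each $\alpha\to\beta\in\Delta$. Indeed, if $s$ has an entry in $\alpha$, the first such entry is unchanged. Otherwise $\alpha\subseteq\rho$, so $a\in(\alpha\Rightarrow\beta)$ by the definition of $\mu$. As $sa$ is longer than $s$, it has an entry in $\phi$, which can only be $a$. By Lemma 3.3, some structure in $\mathcal S$ agrees with $sa$ on all defaults over $F$. That structure satisfies $\Delta$, and hence $\phi\to\psi$. Thus $sa$ accepts $\phi\to\psi$, so $a\in\psi$. This proves the claim.

We now derive $\phi\to\psi$ from $\Delta$. Lines 1–3 are repeated for each $\alpha\to\beta\in\Delta$ with $\alpha\subseteq\rho$.

| | Default | Justification |
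|---|---|---|
| 1. | $\alpha\to(\alpha\Rightarrow\beta)$ | the premise $\alpha\to\beta$, RW |
| 2. | $\rho\wedge\neg\alpha\to(\alpha\Rightarrow\beta)$ | REF, RW |
| 3. | $\rho\to(\alpha\Rightarrow\beta)$ | 1, 2, OR, and LLE (as $\alpha\subseteq\rho$) |
| 4. | $\rho\to\mu$ | REF, the instances of 3, AND |
| 5. | $\rho\to\phi$ and $\rho\to\psi$ | 4, RW (by the claim) |
| 6. | $\phi\to\psi$ | 5, CM, and LLE (as $\phi\subseteq\rho$) |

This completes the proof. ∎

**Example 4.2.** Write $b$, $p$, and $f$ for the primitive propositions "bird", "penguin", and "flies". Let $\Delta=\{b\to f,\ p\to b,\ p\to\neg f\}$, and consider the goal $b\to\neg p$. A list that avoids $b$ and accepts $p\to b$ must also avoid $p$. A longest such list therefore consists of the two atoms in $\neg b\wedge\neg p$, and $\rho$ is equivalent to $b\vee p$. All three antecedents imply $\rho$, and $\mu$ simplifies to $b\wedge f\wedge\neg p$. The derivation obtains $b\vee p\to b$ and $b\vee p\to\neg p$, and then concludes $b\to\neg p$.

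**Remark 4.3.** The proof uses A2 only through U and never uses A3, so the equivalence holds for every class of plausibility structures satisfying U. The derivation it produces has at most $6|\Delta|+5$ rule applications, exactly one of which is CM. This count ignores the size of the formulas and the cost of reasoning in $\mathcal L$.

## 5. Tolerance and Linear Models

Earlier completeness arguments for **P** fall broadly into three groups.

The first group starts from the representation theorem of Kraus, Lehmann, and Magidor [1990], which builds a preferential model for a whole consequence relation. From it, Lehmann and Magidor [1992, Lemma 8] deduce that a default not entailed by a finite knowledge base has a finite linear countermodel in which only the last state satisfies the antecedent. Our lists $sa$ have this shape, but we reach them without a representation theorem. Friedman and Halpern's proof also belongs to this group. Lemma 3.3 is in substance the last step of their proof, and our "if" direction is a trimmed version of theirs.

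The second group contains the most elementary earlier arguments we know, and is the closest to ours. It goes back to Adams [1975]; see also Goldszmidt and Pearl [1989] and Dubois and Prade [1994]. A default is *tolerated* by a set of defaults if some truth assignment verifies it while falsifying none of them. To prove completeness this way, one adjoins the contrary default $\phi\to\neg\psi$ to $\Delta$ and repeatedly deletes a default tolerated by those that remain. If the contrary default is eventually deleted, the assignments found along the way form a countermodel. If the process stops earlier, one derives the *quasi-conjunction*
$$\bigvee_i\alpha_i\to\bigwedge_i(\alpha_i\Rightarrow\beta_i)$$
of the surviving premises $\alpha_i\to\beta_i$. A further argument, comparing the assignments that verify and falsify the two defaults, leads from the quasi-conjunction to $\phi\to\psi$. To obtain Theorem 4.1 by this route, one still needs Lemmas 3.2 and 3.3 or equivalents.

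We owe two ingredients to this tradition. Our test for extending a list is a form of tolerance, and line 4 of our derivation is a special case of quasi-conjunction. (Lines 1–3 are the usual derivation of the rule S of Kraus, Lehmann, and Magidor.) The simplification comes from the choice of $\rho$. Because $\rho$ is the remainder of a longest list avoiding $\phi$, it contains $\phi$ and every antecedent that we use, while its default consequence $\mu$ lies inside $\phi\wedge\psi$. The passage to the goal is then just RW followed by CM and LLE. There is no contrary default, no deletion procedure, and no case analysis on how a procedure ends. We have not seen the argument in this form elsewhere.

The third group introduces an auxiliary calculus or semantics. Giordano et al. [2006] use tableaux. Marti and Pinosio [2016] use a game, together with *witnessing sets*, to construct either a derivation or a countermodel. Marti [2020] interprets conditionals in convex geometries, where a conditional holds if the extreme points of its antecedent satisfy its consequent. In that picture, $\rho$ plays the part of the convex hull of $\phi$ and $\mu$ the part of its set of extreme points, although our proof needs no facts about convexity.

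## 6. Conclusions

For finite sets of premises and classes of qualitative plausibility structures, the equivalence of richness and completeness can be proved directly, without first establishing completeness for another semantics. Richness is used at one point only, to realize a list as a structure in the class. The rest of the completeness argument is the choice of a longest list and a six-line derivation.

## Appendix A. Detailed Proofs

### A.1 Proofs for Section 3

**Lemma 3.2.** *If all defaults in a derivation in* **P** *are over $F$, then every list that accepts its premises accepts its conclusion.*

*Proof.* We check that each rule preserves acceptance. REF is always accepted, and LLE does not change the antecedent as a set of atoms. For the other rules, we may assume that the list has an entry in the antecedent of the conclusion.

- **RW.** The first entry in $\alpha$ is in $\beta$, and $\beta\subseteq\beta'$.
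- **AND.** The first entry in $\alpha$ is in both $\beta$ and $\gamma$.
- **OR.** The first entry in $\alpha\vee\beta$ is the first entry in $\alpha$ or the first entry in $\beta$. In either case it is in $\gamma$.
- **CM.** The first entry in $\alpha$ is in $\beta$, so it is also the first entry in $\alpha\wedge\beta$. It is in $\gamma$ because $\alpha\to\gamma$ is accepted. ∎

**Lemma 3.3.** *Let $\mathcal S$ be a rich class of qualitative plausibility structures, and let $s$ be a nonempty list. Some $PL\in\mathcal S$ satisfies exactly those defaults over $F$ that $s$ accepts.*

*Proof.* Let $s=(a_1,\dots,a_k)$ have remainder $\rho$. Richness provides $PL\in\mathcal S$ with
$$\mathrm{Pl}(a_1)>\cdots>\mathrm{Pl}(a_k)>\mathrm{Pl}(\rho)=\bot .$$
For $1\le i\le k$, put $\rho_i=a_{i+1}\vee\dots\vee a_k\vee\rho$. Repeated use of U gives $\mathrm{Pl}(a_i)>\mathrm{Pl}(\rho_i)$.

Let $\alpha\to\beta$ be over $F$. If $s$ has no entry in $\alpha$, then $\alpha\subseteq\rho$ and so $\mathrm{Pl}(\alpha)=\bot$. The default is then both accepted and satisfied.

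Otherwise, let $a_i$ be the first entry in $\alpha$. Then $\mathrm{Pl}(\alpha)\ge\mathrm{Pl}(a_i)>\bot$. One of $\alpha\wedge\beta$ and $\alpha\wedge\neg\beta$ contains $a_i$. The other contains none of $a_1,\dots,a_i$, so it is included in $\rho_i$. By A1, the one containing $a_i$ is strictly more plausible than the other. Hence $PL$ satisfies $\alpha\to\beta$ exactly when $a_i\in\beta$, that is, exactly when $s$ accepts it. ∎
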